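# A One-Third Rule for Chinese Auctions with Identical Tickets and Symmetric Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Chinese auction, the players spread their tickets over several baskets, and each basket holds a lottery for one item. When the tickets are indivisible, a pure Nash equilibrium can fail to exist even if everyone values the items in the same way. We ask how unequally the tickets can be handed out before this becomes possible.

Consider $n\ge2$ players with symmetric valuations, who hold $w_1\ge\dots\ge w_n\ge1$ identical tickets, $W$ in total. We prove that a pure Nash equilibrium exists if $w_1-w_2\le n-1$ or $3w_1\le W+n+2$. It can then be computed in time polynomial in $W$ and the input size. For $n\ge3$, the resulting cap of $\lfloor (W+n+2)/3\rfloor$ tickets per player is exact: every larger feasible value of $w_1$ occurs in an auction with no pure equilibrium. For two and three players, the condition $w_1-w_2\le n-1$ characterizes the budgets that guarantee existence. For arbitrary budgets of the other players, we determine the critical value of $w_1$ up to an additive $O(n^2)$. The results carry over to costly tickets with purchase limits. With asymmetric valuations, existence is guaranteed only if every player has a single ticket.

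## 1 Introduction

A Chinese auction is a collection of raffles that share one supply of tickets. Each player decides how many of his tickets to drop in the basket of each item, and one ticket drawn from each basket determines the winner. The organizer of such an event does not know what the items are worth to the players, but can control how many tickets each player receives. We study which distributions of tickets guarantee a pure Nash equilibrium, whatever the items turn out to be.

With divisible tickets and symmetric valuations, every distribution works: each player splits his budget in proportion to the values. This goes back to Friedman [5] for two players and is proved in [3] for any number of players. With indivisible tickets, the auction is an integer-splittable congestion game. Milchtaich [8] proves existence for singleton congestion games with player-specific payoffs, which covers auctions where everyone holds one identical ticket. Tran-Thanh et al. [10] allow many units per player under convex costs. Harks, Klimm, and Peis [6] generalize both results to *regular* costs. Regularity requires that the marginal value of a unit never increases when the opponents add units. Chinese auctions violate it: a second ticket on an item of value $v$ is worth nothing against no opposing ticket, and $v/6$ against one.

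Bilò, Gourvès, and Monnot [2] and Siialov, Suzdaltsev, and Zhukov [9] study proportional sharing of rewards among weighted players who cannot split their weight. Bichler, Ghosh, and Sahitaj [1] study discrete Tullock contests with a single prize. For integer efforts and convex costs, they use marginal gains at a fixed total effort to compute an equilibrium in which at most two players randomize.

The closest work is by Brânzei, Forero, Larson, and Miltersen [3], whose model we use. Their existence results for discrete budgets concern players with one ticket each. For several tickets they give a counterexample, with two equally valuable items and budgets $3$ and $1$. We are not aware of an earlier general existence result for players with several tickets.

That counterexample suggests that the obstacle is a player who owns most of the tickets. We show that, with symmetric valuations, identical tickets, and at least three players, the critical share is one third. Theorem 1 gives the existence result, and Corollary 2 shows that its cap is exact, including the additive term. Theorem 2 characterizes the good budgets when at most three players have more than one ticket. For the remaining budgets, Theorem 3 gives a converse up to an additive term that depends only on $n$. We leave the exact value of that term open.

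The constant has a simple explanation. Our algorithm can fail only if one player leads all the others combined by two tickets in some basket. We show that this player then trails the others by at most one ticket in every basket, and is present in every nonempty basket. His share is therefore smallest in a basket with three tickets, one of which is his.

## 2 The Model

Let $N=\{1,\dots,n\}$, with $n\ge 2$, be the players and $M=\{1,\dots,m\}$ the items. Player $i$ has $w_i$ indivisible tickets of weight one, where $w_1\ge\dots\ge w_n\ge1$. We call players $2,\dots,n$ the *rivals*, and write
$$W=w_1+\dots+w_n,\qquad R=W-w_1 .$$
Except in Section 3.3, the valuations are *symmetric*: item $j$ is worth $v_j>0$ to everyone.

An assignment $x$ consists of nonnegative integers $x_{i,j}$ with $\sum_j x_{i,j}=w_i$. Let $X_j=\sum_i x_{i,j}$. The utility of player $i$ is
$$u_i(x)=\sum_{j:\,X_j>0}\frac{x_{i,j}}{X_j}\,v_j .$$
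An assignment is a pure Nash equilibrium if no player can increase his utility by redistributing any number of his tickets.

**Definition 1.** A budget vector $(w_1,\dots,w_n)$ is *safe* if the auction has a pure Nash equilibrium for every number of items and all symmetric valuations.

For integers $T\ge r\ge1$, define $h(1,1)=1$ and
$$h(T,r)=\frac rT-\frac{r-1}{T-1}=\frac{T-r}{T(T-1)}\qquad (T\ge2).$$
This is the winning probability contributed by a player's $r$-th ticket when it brings the basket to $T$ tickets.

**Definition 2.** The *gain* of player $i$ at item $j$ is $v_j\,h(X_j+1,x_{i,j}+1)$. If $x_{i,j}\ge1$, his *loss* at $j$ is $v_j\,h(X_j,x_{i,j})$.

Section 3.1 proves the existence theorem, Section 3.2 gives the counterexamples, and Section 3.3 treats asymmetric valuations. Section 4 covers costly tickets.

## 3 Given Tickets

We begin with two lemmas that are used throughout.

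**Lemma 1.** *An assignment is a pure Nash equilibrium if and only if, for every player, each of his gains is at most each of his losses.*

*Proof.* Against $b\ge 0$ opposing tickets, the increments $h(b+r,r)$ are nonincreasing in $r$. So if a gain exceeds a loss, they occur at different items, and moving one ticket is profitable. Conversely, a deviation removes some number of tickets from certain items and adds the same number to others. Each removal costs at least the smallest loss, and each addition yields at most the largest gain. ∎

The function $h$ is not monotone in $T$, so we also work with its monotone envelope. For integers $T,r\ge1$, let
$$f(T,r)=h(\max\{T,2r-1\},\,r).$$

**Lemma 2.**

1. *The function $h(T,r)$ is increasing in $T$ for $r\le T\le 2r-1$ and nonincreasing for $T\ge 2r-1$.*
2. *The function $f$ is positive and nonincreasing in both arguments. In particular, $f(T,r)\le f(T,1)=1/T$.*
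3. *We have $h(T,r)\le f(T,r)$, with equality if $2r\le T+1$.*
4. *If $r\ge2$, then $f(T,r)\le 1/(4r-2)$.*

The proof is in the Appendix.

### 3.1 Safe Budgets

We let the players evaluate their tickets with $f$ in place of $h$, and clear the baskets by an ascending process in the style of Kelso and Crawford [7]. The marginal values given by $f$ satisfy the regularity inequalities of [6], and property (a) of Lemma 3 is the equilibrium condition for them. We also need properties (b) and (c), so we give a direct construction.

Let $G=\{1,\,1+\frac1W,\,1+\frac2W,\dots,2\}\cup\{3,4,\dots\}$. For $1<\tau<2$, set $f(\tau,1)=1/\tau$, and $f(\tau,r)=1/(4r-2)$ for $r\ge2$. This extension is still nonincreasing in both arguments.

Player $i$ has a *slot* $(i,j,r)$ for every item $j$ and every $r\in\{1,\dots,w_i+1\}$. Each slot has a *level* $\tau\in G$ and a *score* $v_jf(\tau,r)$. Each player ranks his slots by decreasing score, breaking ties in favor of smaller $j$ and then smaller $r$. Player $i$ *occupies* his first $w_i$ slots. This defines an assignment, where $x_{i,j}$ is the number of slots that $i$ occupies at $j$.

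> **Algorithm 1: Ascending Levels**
>
> 1. Set every level to $1$ and compute $x$.
> 2. While some item $j$ has a slot of level less than $X_j$: take a slot of minimum level at $j$, raise its level to the next point of $G$, and recompute $x$.
> 3. Return $x$.

**Lemma 3.** *Algorithm 1 stops within $4mW^2$ iterations. For its output $x$, there are numbers $\lambda_1,\dots,\lambda_n>0$ with the following properties.*

*(a) For all $i,j$ we have $v_jf(X_j+1,x_{i,j}+1)\le\lambda_i$. If $x_{i,j}\ge1$, then also $\lambda_i\le v_jf(X_j,x_{i,j})$.*

*(b) If $x_{i,j}\ge1$, $l\ne j$, and $v_jf(X_j,x_{i,j})=v_lf(X_l+1,x_{i,l}+1)$, then $j<l$.*

*(c) If $X_l=x_{i,l}=1$, then $\lambda_i\le(1+1/W)\lambda_p$ for every $p\ne i$.*

*Proof.* Only a minimum level is ever raised, so the levels at an item always lie on at most two consecutive points of $G$.

We claim that the levels at each item $j$ are always at most $X_j+1$. This holds initially. Suppose a slot at $j$ is raised from $\tau<X_j$ to $\tau'$. Then $\tau'\le X_j$, and all levels at $j$ are at most $\tau'$. Only this slot changes its score, and the score does not increase. So either the occupied slots stay the same, or this slot is replaced by one other slot. Thus $X_j$ drops by at most one and no other total drops, which proves the claim.

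No level is raised above $W$. There are at most $2mW$ slots and each is raised fewer than $2W$ times, which bounds the number of iterations. At termination, all levels at $j$ lie in $[X_j,X_j+1]$.

Let $\lambda_i$ be the lowest score of a slot occupied by $i$. Some slot $(i,j,r)$ with $r\le x_{i,j}+1$ is unoccupied, and its score lies between $v_jf(X_j+1,x_{i,j}+1)$ and $\lambda_i$. If $x_{i,j}\ge1$, some slot $(i,j,r)$ with $r\ge x_{i,j}$ is occupied, and its score lies between $\lambda_i$ and $v_jf(X_j,x_{i,j})$. This proves (a).

Under the hypothesis of (b), such an occupied slot at $j$ and such an unoccupied slot at $l$ both have score $\lambda_i$. The tie-breaking rule gives $j<l$.

For (c), the levels at $l$ lie in $[1,2]$, so they differ by at most $1/W$. If the occupied slot has level $\tau$, then $\lambda_i\le v_l/\tau$. The slot $(p,l,1)$ is unoccupied, so $\lambda_p\ge v_l/(\tau+1/W)$. Since $\tau\ge1$, (c) follows. ∎

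We say that player $p$ *dominates* item $j$ if $2x_{p,j}\ge X_j+2$, and that he *trails* at item $l$ if $2x_{p,l}<X_l$. The next lemma shows that one dominated item constrains every other item.

**Lemma 4.** *Let $x$ be the output of Algorithm 1. Suppose that $p$ dominates $j$ and trails at $l$, and let $a=x_{p,l}$. Then:*

1. *$a\ge1$, and the other players together have exactly $a+1$ tickets at $l$;*
2. *each other player has at most $a$ tickets at $l$;*
3. *each other player with a ticket at $l$ also has a ticket at $j$.*

*Proof.* Write $X=X_j$ and $\rho_i=\lambda_i/\lambda_p$. Domination implies $x_{p,j}\ge2$ and $2\sum_{i\ne p}x_{i,j}\le X-2$. By Lemmas 2 and 3(a),
$$\lambda_p\le v_jf(X,x_{p,j})\le\frac{v_j}{4x_{p,j}-2}\le\frac{v_j}{2(X+1)},\qquad \lambda_i\ge\frac{v_j(X-x_{i,j})}{X(X+1)}\quad(i\ne p).\tag{1}$$
Hence $\rho_i\ge2-2x_{i,j}/X$. For every set $A\subseteq N\setminus\{p\}$, it follows that
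$$\sum_{i\in A}(2-\rho_i)\le1-\frac2X<1.\tag{2}$$
In particular, $\rho_i\ge1+2/X>1+1/W$ for all $i\neq p$.

Now let $Z=X_l$ and $b=Z-a$, so that $2b\ge Z+1$. Let $A$ be the set of players other than $p$ with a ticket at $l$. Lemma 3(c) excludes $Z=1$, so $Z\ge2$. By Lemma 3(a),
$$\lambda_p\ge v_lf(Z+1,a+1)=\frac{v_l\,b}{Z(Z+1)}\ge\frac{v_l}{2Z}.\tag{3}$$
If some $i\in A$ had $2x_{i,l}\ge Z+1$, then $x_{i,l}\ge2$ and $\lambda_i\le v_l/(4x_{i,l}-2)\le v_l/(2Z)\le\lambda_p$. This contradicts $\rho_i>1$. So every $i\in A$ has $2x_{i,l}\le Z$, and therefore $\lambda_i\le v_lh(Z,x_{i,l})$. Using (3) and $x_{i,l}\ge1$,
$$\rho_i\le\frac{(Z-x_{i,l})(Z+1)}{(Z-1)\,b}\le\frac{Z+2-x_{i,l}}{b}.$$
If $2b\ge Z+2$, then $2-\rho_i\ge x_{i,l}/b$. These lower bounds sum to $1$ over $A$, contradicting (2). Thus $b=a+1$ and $Z=2a+1$. Parts 1 and 2 follow from $Z\ge2$ and $2x_{i,l}\le Z$.

For part 3, suppose that $i\in A$ and $x_{i,j}=0$. Since $b=a+1$, the last inequality in (3) is an equality. Together with (1), this gives
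$$\frac{v_j}{X+1}\le\lambda_i\le v_lf(Z,x_{i,l})\le\frac{v_l}{Z}=2v_lf(Z+1,a+1)\le2\lambda_p\le2v_jf(X,x_{p,j})\le\frac{v_j}{X+1}.$$
So equality holds throughout. Lemma 3(b) gives $l<j$ when applied to $i$, and $j<l$ when applied to $p$. This is a contradiction. ∎

We can now prove the existence theorem.

**Theorem 1.** *Chinese auctions with symmetric valuations and identical indivisible tickets have a pure Nash equilibrium whenever*
$$w_1-w_2\le n-1\qquad\text{or}\qquad 3w_1\le W+n+2 .$$
*Algorithm 1 finds one. For rational valuations, it runs in time polynomial in $W$ and the input size.*

*Proof.* Let $x$ be the output of Algorithm 1. The running time follows from Lemma 3.

If no item is dominated, then $f(X_j,x_{i,j})=h(X_j,x_{i,j})$ whenever $x_{i,j}\ge1$. By Lemma 3(a) and $h\le f$, every loss of player $i$ is at least $\lambda_i$ and every gain is at most $\lambda_i$. So $x$ is an equilibrium by Lemma 1.

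Suppose now that $p$ dominates $j$. We show that both conditions of the theorem fail. Let $D$ be the set of items where $p$ trails. Let $P$ be the number of his tickets in $D$, and $Q$ the number of tickets of the other players outside $D$. Outside $D$, player $p$ has at least as many tickets as the others at every item, and at least two more at $j$. Therefore
$$w_p\ge P+Q+2.\tag{4}$$

Every player $i\ne p$ has a ticket outside $D$. Indeed, he has a ticket somewhere, and if it is in $D$, then he also has one at $j$ by Lemma 4(3). Hence $Q\ge n-1$, and each $i\neq p$ has at most $Q-(n-2)$ tickets outside $D$. By Lemma 4(2) he has at most $P$ tickets in $D$. Thus (4) gives $w_i\le w_p-n$. So $p=1$ and $w_1-w_2\ge n$.

By Lemma 4(1), the rivals have at most $2P$ tickets in $D$. Using (4) again,
$$R\le 2P+Q\le2(w_1-2)-Q\le2w_1-n-3 .$$
This says that $3w_1\ge W+n+3$. ∎

**Corollary 1.** *Equal budgets are safe, and so is every budget vector in which no player holds more than a third of the tickets.*

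### 3.2 Unsafe Budgets

Each counterexample in this subsection contains $W+1$ *small* items of a common value $s$.

**Lemma 5.** *In every pure Nash equilibrium of an auction with $W+1$ small items:*

1. *every loss is at least $s$;*
2. *a small item holds at most one ticket, and every gain of the owner of such a ticket is at most $s$;*
3. *if a player has $r\ge2$ tickets at item $j$, then $v_j\ge(4r-2)s$.*

*Proof.* Some small item is empty, so every player has a gain of $s$. Lemma 1 gives part 1. A loss at $j$ is at most $v_j/X_j$, so a small item holds at most one ticket. That ticket has loss $s$, which gives part 2. Part 3 follows from part 1 and Lemma 2. ∎

We first extend the example with budgets $(3,1)$ from [3].

**Proposition 1.** *If $w_1\ge R+2$, then the budget vector is not safe.*

*Proof.* Take one item of value $7$, $R$ items of value $5$, and $W+1$ small items of value $1$. Assume there is a pure Nash equilibrium. On the item of value $7$, let player 1 have $a$ tickets and the rivals $Y$ tickets. By Lemma 5, nobody has two tickets on an item of value $5$. So if $a\le1$, then player 1 uses a small item, and all his gains are at most $1$.

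Suppose $Y=0$. Then $a\le1$, since otherwise player 1 has a loss of zero. Player 2 has a gain of at least $7/2$, so each of his tickets is alone on an item of value $5$. Player 1 has gain $5/2$ there, a contradiction.

Suppose $Y\ge1$. Some item of value $5$ has no rival ticket, so every rival has a gain of at least $5/2$. A rival on the item of value $7$ has loss at most $7/(a+Y)$, so $a+Y\le2$. Then $a\le1$, while player 1 has gain at least $7/6$ at this item. This is again a contradiction. ∎

To go below one half of the tickets, we use three kinds of items:

- *large* items, where a large item of *type* $y\in\{1,2,\dots\}$ has value $V_y=(2y+1)(2y+2)/y$;
- *medium* items of value $3\mu$, where $\mu=2-\varepsilon$;
- $W+1$ *small* items of value $s=1+\varepsilon$.

We choose $\varepsilon$ so that $0<\varepsilon<\frac1{y(2y+3)}$ for every type $y$ in use. In particular, $\mu/2<s<3\mu/4$.

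Consider a large item of type $y$ with $X$ tickets, of which $Y$ belong to rivals. We call it *light* if $X\le2y+1$ and $Y\le y$. We call it *heavy* if $X\ge2y+3$ and $Y\ge y+1$.

**Lemma 6.** *The following hold in every pure Nash equilibrium of such an auction.*

*(a) A player has at most one ticket on a medium item, and at most $y+2$ on a large item of type $y$. If player 1 has $y+2$ tickets there, the item is heavy.*

*(b) A player with at least two tickets on a heavy item has loss less than $\mu$ there.*

*If player 1 uses a small item, then also:*

*(c) Player 1 is present on every medium item that holds at most three tickets. Every large item is light or heavy.*

*(d) A rival with $c$ tickets on a light item of type $y$ has gain at least $(2y+1-c)/y$ there. His gain exceeds $s$, and it is at least $2$ if $c\le1$.*

*Proof.* For a large item of type $y$, let $a=X-Y$ be the number of tickets of player 1.

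(a) The bounds follow from Lemma 5(3), since $3\mu<6s$ and $V_y\le4y+8$. Suppose $a=y+2$ and $Y\le y$. By Lemma 2(1), the loss of player 1 is at most $V_y\,h(2y+2,y+2)=1<s$, which is impossible. So $a=y+2$ implies $Y\ge y+1$ and $X\ge2y+3$.

(b) The loss is at most
$$V_yf(2y+3,2)=2-\frac{2y-1}{y(2y+3)}<\mu .$$

(c) Every gain of player 1 is at most $s$. The first claim follows from $3\mu/4>s$. No large item is empty, because $V_y>s$. If $X\le2y+2$, then the gain of player 1 satisfies $V_yY/(X(X+1))\le s$, so
$$Y\le s\,\frac{y(2y+3)}{2y+1}<\frac{y(2y+3)+1}{2y+1}=y+1 .$$
If $X\ge2y+2$, then either $a=0$ and $Y=X>y$, or his loss satisfies $V_yY/(X(X-1))\ge s$, which gives $Y\ge sy>y$. Hence $X=2y+2$ is impossible, and the item is light or heavy.

(d) Since $a+c\le X$, the gains of player 1 and the rival sum to
$$\frac{V_y(2X-a-c)}{X(X+1)}\ge\frac{V_y}{X+1}\ge2+\frac1y>2s .$$
So the rival's gain exceeds $s$. It thus exceeds the gain of player 1, which means $c<a$ and $2c<X$. By Lemma 2 and $c\le y$, the rival's gain is
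$$V_yf(X+1,c+1)\ge V_yf(2y+2,c+1)=\frac{2y+1-c}{y}.$$
∎

**Theorem 2.** *Suppose that at most three players have more than one ticket, as is always the case for $n\le3$. Then the budget vector is safe if and only if $w_1-w_2\le n-1$.*

*Proof.* Sufficiency is part of Theorem 1. Let $w_1\ge w_2+n$. If at most one rival has more than one ticket, then $R=w_2+n-2$, and Proposition 1 applies. Otherwise $w_3\ge2$, and $w_i=1$ for $i\ge4$. Take $t=w_3-1$ medium items, the small items, and one large item of type
$$y=R-2t=w_2-w_3+n-1 .$$
Assume there is a pure Nash equilibrium. We have $w_1\ge w_2+n=t+y+2$. By Lemma 6(a), player 1 either uses a small item or has $y+2$ tickets on the large item. By Lemma 6(a) and (c), one of the following cases holds.

*Case 1: the large item is heavy.* The rivals have at most $2t-1$ tickets on medium items. So some medium item has at most one rival ticket, and at most two tickets in total. Some player $i\in\{2,3\}$ is absent from it and has gain at least $\mu$ there. He therefore uses no small item, and by Lemma 6(b) he has at most one ticket on the large item. He has at most $t-1$ tickets on medium items. Thus $w_i\le t<w_3$, a contradiction.

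*Case 2: the large item is light and player 1 uses a small item.* By Lemma 6(d), no rival uses a small item. So the rivals have at least $2t$ tickets on medium items. A medium item with two or more rival tickets holds at least three tickets, by Lemma 6(c). Each rival on it has loss at most $\mu<2$. By Lemma 6(d), he has at least two tickets on the large item, so he is player 2 or 3.

Hence every medium item has exactly two rival tickets, belonging to players 2 and 3. Player 3 then uses at least $t+2>w_3$ tickets, a contradiction. ∎

Theorems 1 and 2 determine the largest cap on individual budgets that guarantees an equilibrium.

**Corollary 2.** *Let $W\ge n\ge3$ and $c^*=\lfloor(W+n+2)/3\rfloor$. Every distribution of $W$ tickets among $n$ players with $w_1\le c^*$ is safe. For every integer $c$ with $c^*<c\le W-n+1$, some such distribution with $w_1=c$ is not safe.*

*Proof.* The first claim is part of Theorem 1. For the second, let $R=W-c\ge n-1$. Give one ticket to each player $i\ge4$, and let
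$$w_2=\left\lceil\frac{R-n+3}2\right\rceil,\qquad w_3=\left\lfloor\frac{R-n+3}2\right\rfloor\ge1 .$$
From $3c\ge W+n+3$ we get $c\ge\lceil(R+n+3)/2\rceil=w_2+n$. Theorem 2 applies. ∎

Theorem 1 implies that a budget vector is safe if $w_1\le\max\{w_2,R/2\}+n/2$. The next theorem shows that $\max\{w_2,R/2\}$ is the correct leading term, however the rivals' tickets are divided.

**Theorem 3.** *If $w_1\ge\max\{w_2,R/2\}+5n^2$, then the budget vector is not safe.*

*Proof.* By Proposition 1 we may assume $R\ge w_1-1$, which forces $n\ge3$. Take $t=\max\{w_2,\lfloor R/2\rfloor\}+1$ medium items, the small items, and one large item of each type $y=1,\dots,2n$. Assume there is a pure Nash equilibrium.

By Lemma 6(a), player 1 has at most $t+2n^2+5n$ tickets on medium and large items. This is less than $t-1+5n^2\le w_1$. So he uses a small item, and all of Lemma 6 applies.

*Step 1: the gains of the rivals.* Call a rival *ordinary* if he has a gain of at least $\mu$. Since $2t>R$, some medium item has at most one rival ticket. Every rival absent from it is ordinary, so at most one rival is not ordinary. By Lemma 6(b), an ordinary rival has at most one ticket on each heavy item.

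A medium item with four or more tickets would contain three rivals with loss below $\mu$, so there is no such item. Since $t>w_2$, each rival is absent from some medium item, and has gain at least $3\mu/4$ there. In particular, no rival uses a small item.

*Step 2: some rival $q$ has at most one ticket on each heavy item and at least two on each light item.* By Step 1 and Lemma 6(a), the rivals have at most $(n-2)+(y+2)=y+n$ tickets on the large item of type $y$. Summing over $y$ gives at most $4n^2+n$. Since $n\geq 3$,
$$R\ge t-2+5n^2>t+4n^2+n .$$
So some medium item has two rival tickets. By Lemma 6(c) it has exactly three tickets, and both rivals have loss $\mu<2$ there. Let $q$ be an ordinary one among the two. The claim follows from Step 1 and Lemma 6(d).

*Step 3: type $1$ is heavy and type $2n$ is light.* A light item of type $1$ has at most one rival ticket, so Step 2 shows that this item is heavy. Suppose the item of type $2n$ is heavy. It has at least $2n+1$ rival tickets, and all rivals but one have at most one each. The remaining rival has at least $n+3$, so his loss is at most
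$$V_{2n}\,f(4n+3,n+3)=\frac32\cdot\frac{4n+1}{4n+3}<\frac{3\mu}4 .$$
This contradicts Step 1.

*Step 4: comparing adjacent types.* By Step 3, there is a $y$ such that type $y$ is heavy and type $y+1$ is light. Suppose a rival has $c$ tickets on this light item and more than $c$ on this heavy item. Then $c\le y+1$. His gain at the light item is at least $(2y+3-c)/(y+1)$. His loss at the heavy item is at most
$$V_yf(2y+3,c+1)=\frac{(2y+1)(2y+2-c)}{y(2y+3)} .$$
The gain is larger than the loss, because
$$\frac{2y+3-c}{2y+2-c}\ge1+\frac1{2y+2}>1+\frac1{y(2y+3)}=\frac{(2y+1)(y+1)}{y(2y+3)} .$$
This contradicts Lemma 1. So every rival has at least as many tickets on the light item as on the heavy one, and $q$ has strictly more. The light item of type $y+1$ then holds at least $y+2$ rival tickets, a contradiction. ∎

### 3.3 Asymmetric Valuations

When the players may disagree about the values, balancing the budgets is no longer enough.

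**Proposition 2.** *A budget vector guarantees a pure Nash equilibrium for all asymmetric valuations if and only if $w_1=1$. This also holds if the valuations must be strictly positive.*

*Proof.* Auctions with asymmetric valuations and one identical ticket per player have a pure Nash equilibrium [3, 8].

Let $w_1\ge2$. Create one *shared* item, worth $7$ to players 1 and 2 and zero to the others. Every other item has positive value for only one player:

- player 1 has $w_1-2$ items of value $8$ and one of value $1$;
- player 2 has $w_2-1$ items of value $8$ and one of value $3$;
- each player $i\ge3$ has $w_i$ items of value $8$.

Each player $i$ values at least $w_i$ items, so in equilibrium he puts no ticket on an item worth zero to him. He also covers all his items of value $8$, since otherwise he has a gain of $8$ and a loss of at most $7$. This leaves two tickets to player 1 and one to player 2.

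Player 2 chooses the shared item exactly when player 1 has at most one ticket there, because $7/3<3<7/2$. If player 2 is on the shared item, player 1 puts both tickets there, because $14/3>7/2+1$. If player 2 is not, player 1 puts exactly one there. So there is no equilibrium.

Nonexistence is certified by finitely many strict inequalities. It therefore persists when the zero valuations are replaced by small positive ones. ∎

## 4 Costly Tickets

Suppose now that each ticket costs $1$ and player $i$ may buy at most $w_i$ of them. He chooses nonnegative integers with $\sum_jx_{i,j}\le w_i$, and his utility is $u_i(x)-\sum_jx_{i,j}$.

**Theorem 4.** *Chinese auctions with costly identical tickets and purchase limits $(w_1,\dots,w_n)$ have a pure Nash equilibrium for every number of items and all symmetric valuations if and only if $(w_1,\dots,w_n)$ is safe.*

*Proof.* Suppose the vector is safe. Add $W+1$ items of value $1$ to the costly auction, and take an equilibrium of the enlarged auction with given tickets. By Lemma 5, each added item holds at most one ticket. Regard those tickets as not bought. The utility of player $i$ in the enlarged auction then equals his costly utility plus $w_i$.

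Any deviation in the costly auction can be copied in the enlarged one, by placing the unbought tickets on distinct added items that no other player uses. The two utilities again differ by $w_i$. So the costly auction is in equilibrium.

Conversely, take valuations for which the auction with given tickets has no pure equilibrium, and scale them so that $v_j>W(W+1)$ for all $j$. Assume the costly auction has a pure equilibrium. A player who buys nothing has a gain of at least $v_j/W>1$, so everyone buys a ticket. Each player then has a gain of at least $v_j/(W(W+1))>1$ at an item $j$ that holds an opposing ticket. So everyone buys up to his limit. The assignment is then an equilibrium with given tickets, a contradiction. ∎

## A Appendix

*Proof of Lemma 2.* We have $h(1,1)>h(2,1)$, and for $T\ge\max\{r,2\}$,
$$h(T,r)-h(T+1,r)=\frac{T+1-2r}{(T-1)T(T+1)} .$$
This proves part 1, and shows that
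$$f(T,r)=\max\{h(T',r):T'\ge\max\{T,r\}\}.$$
Thus $f$ is positive, nonincreasing in $T$, and at least $h$. It is nonincreasing in $r$ because $h(T',r+1)\le h(T',r)$ for $T'\ge r+1$. The equality in part 3 holds by definition. For $r\ge2$, the maximum of $h(\cdot,r)$ is $h(2r-1,r)=1/(4r-2)$, which gives part 4. ∎
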